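# Ergodicity of noisy Boolean networks – an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Boolean networks of $N$ sites with quenched disorder, fixed in-degree and parallel updates are studied for an arbitrary distribution of Boolean functions and any fixed positive noise level. We prove that, after a time independent of $N$, the law of the entire network state depends on the initial state only through one number, a magnetization, up to an arbitrarily small relative entropy per site. The one-dimensional map of the annealed approximation decides exactly when ergodicity is broken on exponential time scales: the mixing time is exponential in $N$ if this map has two disjoint trapping intervals, and is $e^{o(N)}$ otherwise. The results hold with high probability, for all initial states simultaneously. In particular, Kauffman's model has no exponentially slow phase at any positive noise level, even in its chaotic regime.

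---

Kauffman [1] proposed to model gene regulation by $N$ binary variables, each updated by a random Boolean function of $k$ randomly chosen others. The functions and connections are drawn once and then kept. When every output is also flipped with a small probability, the network becomes a Markov chain with a unique stationary state. The question is then how long it remembers where it started, and what it remembers.

The usual tool is the annealed approximation [2], in which the network is redrawn at each step and the magnetization follows a one-dimensional map. It is correct for quenched networks when the initial state is chosen independently of the network and $N\to\infty$ at fixed time [3,4]. Mozeika and Saad [5,6] obtained this map, together with the correlation functions, for a general distribution of functions with noise. They bounded the noise levels at which an ordered or a spin-glass phase could occur. They also suggested that, for odd $k$, the threshold of noisy formulas [7] governs the breaking of ergodicity.

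Such calculations do not determine the ergodicity of a given network. Some of its $2^N$ initial states are correlated with the disorder and might lead to long-lived glassy states. Information might also survive in correlations among many sites, which the magnetization does not detect. Indeed, suitably wired noisy gates can store a number of bits proportional to $N$ for long times [8]. Loss of memory is known in arbitrary circuits when the noise is strong [9], and in positive-rate automata on lattices with a stationary product measure [10]. Thresholds have also been proved for models in which the connections [11] or the function values [12] are redrawn. These results leave open quenched networks at weak noise, where damage spreads and the stationary state is unknown.

Here we show that, for every distribution of functions and every positive noise level, the magnetization is the only memory of a random network at the level of relative entropy per site. This gives a necessary and sufficient condition for exponentially slow relaxation. The main step is an interpolation which removes all correlations between sites at one instant, and shows that the distant future hardly changes.

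The model is that of [5]. Each site $i$ receives a function $\alpha_i:\{-1,1\}^k\to\{-1,1\}$, drawn from an arbitrary distribution $\rho$, and uniformly random inputs $\partial i=(i_1,\dots,i_k)$. All these choices are independent. The parallel update sets $S_i(t+1)=\alpha_i(S_{\partial i}(t))$ and then flips the result independently with probability $p\in(0,\frac12)$. We write $\theta=1-2p=\tanh\beta$. The parameters $k,\rho,p$ are fixed, and constants may depend on them. "With high probability" (whp) refers to the choice of the network as $N\to\infty$.

Let $P$ be the transition matrix, $\pi$ its stationary law, and $m(t)=N^{-1}\sum_iS_i(t)$. The mixing time $t_{\rm mix}$ is the first $t$ at which $P^t(x,\cdot)$ is within total variation distance $1/4$ of $\pi$ for all $x$. We extend functions on $\{-1,1\}^k$ multilinearly to $[-1,1]^k$, so that the annealed map is
$$f(m)=\theta\,\langle\alpha(m,\dots,m)\rangle_\alpha .\tag{1}$$
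A *profile* is a vector $q\in[-1,1]^N$, and $\mu_q$ is the law of independent spins with means $q_i$. A number $m$ also denotes the constant profile. Entropy is $H$ and relative entropy is $\mathrm{KL}$.

**Theorem 1.** *For every $\varepsilon>0$ there are times $t_0<T$, independent of $N$, such that whp:*

*(a) $\log\sum_z\max_xP^T(x,z)\le\varepsilon N$.*

*(b) For every initial state $x$, with $m=\mathbb E_x\,m(t_0)$, the relative entropy between $P^T(x,\cdot)$ and $\mu_mP^{T-t_0}$ is at most $\varepsilon N$ in both directions.*

Both bounds persist at all later times. The quantity in (a) is the maximal leakage [13], which bounds the mutual information between $S(0)$ and $S(T)$ for every initial distribution. Thus no encoding, however adapted to the network, stores more than $\varepsilon$ nats per site for $T$ steps.

Call a closed interval $U\subset[-1,1]$ a *trap* if some iterate $f^n$ maps $U$ into its interior.

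**Theorem 2.** *(a) If $f$ has two disjoint traps, there is $c>0$ such that $t_{\rm mix}\ge e^{cN}$ whp.*

*(b) Otherwise, for every $\varepsilon>0$, $t_{\rm mix}\le e^{\varepsilon N}$ whp.*

*(c) If all orbits of $f$ converge to the same fixed point, then for every $\varepsilon>0$ there is $T$, independent of $N$, such that whp $\max_x\mathrm{KL}(P^T(x,\cdot)\,\|\,\pi)\le\varepsilon N$.*

To prove these results we first derive two entropy inequalities for the random network. Secondly, we use them to control single-site averages from every initial state. Thirdly, we pass from single-site averages to the law of the whole state.

We need three standard facts about the ancestry of a site up to a fixed depth. The limits in (G1) and (G2) hold in probability.

**(G1)** For all but $o(N)$ sites the ancestry is a tree. The empirical law of the functions on these trees tends to that of independent samples from $\rho$.

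**(G2)** The out-degrees $d_u$ are asymptotically Poisson with mean $k$. Hence $N^{-1}\sum_ud_u\mathbf 1[d_u>d]\to\tau_d$, where $\tau_d>0$ decays faster than any exponential in $d$.

**(G3)** Let the sites carry independent random variables, and let $Y_i\in[-1,1]$ depend only on those in the ancestry of $i$. Whp, for every such family, $N^{-1}\sum_iY_i$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-cN}$. Here $c>0$ depends on $\varepsilon$ and the depth.

For (G3), note that by (G2) any $\delta N$ sites feed at most $(d\delta+\tau_d+o(1))N$ sites, for every $d$. Iterating this, for large $d$ at most $\varepsilon N/4$ sites have an ancestor of out-degree above $d$. McDiarmid's bounded differences inequality applies to the sum over the other sites.

We also use a property of formulas. Take a complete $k$-ary tree of depth $n$ in which each internal node applies $\theta\alpha$, for some fixed Boolean function $\alpha$ of its own. Let the leaves be independent random numbers in $[-1,1]$. By multilinearity, the mean output is the output at the mean leaves. Moreover,
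$$\mathrm{Var}(\text{output})\le\theta^{2n}.\tag{2}$$
To see this, put $v(y)=\mathrm{Var}(y)/(1-(\mathbb Ey)^2)\le1$, with $0/0=0$. Expand $\alpha$ in the orthonormal Fourier basis for independent spins with means $\mathbb Ey_j$. Then
$$\mathrm{Var}\,\alpha(y_1,\dots,y_k)=\sum_{A\ne\emptyset}\hat\alpha_A^2\prod_{j\in A}v(y_j)\le(1-\hat\alpha_\emptyset^2)\max_jv(y_j).$$
So each level reduces the largest value of $v$ by a factor $\theta^2$.

The first part of the following lemma is a directed version of the first-moment bound for typical processes [14,15]. Let $B$ be a finite set. The *type* $\lambda$ of a labeling $\sigma\in B^N$ is the law of $(\sigma_i,\alpha_i,\sigma_{\partial i})$ for a uniform site $i$. Write $\lambda_0$ for the law of the first entry and $\lambda_1$ for that of the others, and set
$$\Sigma(\lambda)=H(\lambda)-H(\lambda_1)-\mathrm{KL}(\lambda_1\,\|\,\rho\otimes\lambda_0^{\otimes k}).$$

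**Lemma 1.** *For every $B$ and $\varepsilon>0$, whp:*

*(i) Each type $\lambda$ arises from at most $e^{N(\Sigma(\lambda)+\varepsilon)}$ labelings.*

*(ii) Every law $Q$ on $B^N$ satisfies $H(Q)\le\sum_iH_Q(\sigma_i\mid\sigma_{\partial i})+\varepsilon N$.*

*Proof.* At most $e^{NH(\lambda)}$ sequences of $N$ triples have empirical law $\lambda$. The first entries of such a sequence specify a labeling. The network then produces the remaining entries with probability
$$\exp\{-N[H(\lambda_1)+\mathrm{KL}(\lambda_1\|\rho\otimes\lambda_0^{\otimes k})]\}.$$
There are polynomially many types, so Markov's inequality gives (i).

For (ii), regard $r$ independent samples from $Q$ as one labeling $\vec\sigma$ with alphabet $B^r$. By (i), $rH(Q)\le N\,\mathbb E\Sigma(\lambda)+N$. For any sub-probability kernel $\psi$ we have
$$N\Sigma(\lambda)\le-\sum_i\log\psi(\vec\sigma_i\mid\vec\sigma_{\partial i}).$$
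Let $\hat H_i$ be the empirical conditional entropy of $\sigma_i$ given $\sigma_{\partial i}$ over the $r$ samples. Counting conditional type classes shows that $\psi=(r+1)^{-|B|^{k+1}}e^{-r\hat H_i}$ is such a kernel. By concavity, $\mathbb E\hat H_i\le H_Q(\sigma_i\mid\sigma_{\partial i})$. Divide by $r$ and take $r$ large. ∎

We turn to single-site averages. Define the map of profiles
$$(\Phi q)_i=\theta\alpha_i(q_{\partial i}),$$
and write $\bar q=N^{-1}\sum_iq_i$ and $\|q\|^2=N^{-1}\sum_iq_i^2$. If the ancestry of $i$ is a tree up to depth $t$, then $\mathbb E_xS_i(t)=(\Phi^tx)_i$.

**Lemma 2.** *For all $n\ge1$ and $\varepsilon>0$ there is $t_*\ge1$ with the following property. For each fixed $t\ge t_*$, whp all states $x$ satisfy*
$$\big|\overline{\Phi^{t+1}x}-f(m)\big|\le\varepsilon,\qquad\|\Phi^{t+n}x-\Phi^nm\|\le2\theta^n,\qquad\text{where }m=\overline{\Phi^tx}.\tag{3}$$

*Proof.* Let $\Omega$ be the compact space of labelings $\omega=(\alpha_w,S_w)$ of the infinite $k$-ary tree by functions and spins. The root is $\emptyset$, and $\omega^w$ is the subtree at $w$. Unrolling the ancestry of a uniform site in state $x$ gives a law $\nu_x$ on $\Omega$.

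By a diagonal argument, choose sets $E_N$ of networks, of probability tending to one, along which (G1) and (G2) hold as limits and Lemma 1(i) eventually holds for every $B$ and $\varepsilon$. Let $\mathcal L$ be the compact set of weak limit points of the laws $\nu_x$ as $N\to\infty$, over all networks in $E_N$ and all $x$.

For a law $\nu$ on $\Omega$, let $\Delta(\nu)$ be the relative entropy of the law of $(\alpha_\emptyset,\omega^1,\dots,\omega^k)$ with respect to $\rho\otimes\nu^{\otimes k}$. Let $h(\nu)$ be the entropy of $S_\emptyset$ given all other coordinates. Then $\Delta$ is lower semicontinuous and $h$ is upper semicontinuous.

Given $g:\Omega\to[-1,1]$, obtain $\omega'$ from $\omega\sim\nu$ by redrawing each spin $S_w$ independently with mean $g(\omega^w)$. Call its law $\nu^g$. With $\mathsf h(y)$ the entropy of a spin of mean $y$, we claim that for $\nu\in\mathcal L$
$$\Delta(\nu^g)\le\Gamma(\nu,g):=h(\nu^g)-\mathbb E_\nu\mathsf h(g).\tag{4}$$

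Suppose first that $g$ depends on finitely many coordinates. Perform the same redrawing in the finite networks whose laws converge to $\nu$. By (G1) and (G3), the new state $x'$ satisfies $\nu_{x'}\to\nu^g$ in probability. By the law of large numbers for its log-probability, each neighborhood of $\nu^g$ is reached by at least $\exp(N\mathbb E_\nu\mathsf h(g)-o(N))$ states $x'$. Label each site by its tree of functions and spins up to depth $r$, and apply Lemma 1(i). For these labels, $H(\lambda)-H(\lambda_1)$ is the entropy of the root spin given the other coordinates up to depth $r+1$. Letting $r\to\infty$ gives (4).

The choice $g=S_\emptyset$ yields $\Delta(\nu)\le\log2$. Let $Y_n$ consist of the functions at depths less than $n$ and the subtrees at depth $n$. Let $\nu^{[n]}$ be the law under which these are independent, with laws $\rho$ and $\nu$ respectively. By induction on $n$, the law of $Y_n$ under $\nu$ has a density $\phi$ with respect to $\nu^{[n]}$.

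It follows that $\nu^g$ depends continuously on $g\in L^2(\nu)$. Hence $\Gamma(\nu,\cdot)$ is upper semicontinuous, and (4) extends to all measurable $g$. It also follows that the map
$$(\Phi g)(\omega)=\theta\alpha_\emptyset(g(\omega^1),\dots,g(\omega^k))$$
is continuous on $[-1,1]$-valued functions in $L^2(\nu)$.

The orbit $g_t=\Phi^tS_\emptyset$ is precompact. Indeed, let $g^{(r)}$ be the conditional expectation of $g$ given the coordinates up to depth $r$. Let $\phi_r$ be that of $\phi$ given the functions above the subtrees and the coordinates up to depth $r$ in each subtree. Applying (2) conditionally under $\nu^{[n]}$ gives, for all $n$ and $g$,
$$\|\Phi^ng-\Phi^ng^{(r)}\|_{L^2(\nu)}^2\le\theta^{2n}+4\|\phi-\phi_r\|_1 .$$
The last term tends to zero as $r\to\infty$, and the functions $\Phi^ng^{(r)}$ form a bounded set of finite dimension. As $n$ is arbitrary, the orbit is totally bounded.

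By Birkhoff's recurrence theorem, the closure of the orbit contains a function $g$ such that $\Phi^jg\to g$ along a sequence $j\to\infty$. Redraw the spins using this $g$. By (2), $g_j(\omega')$ is within $\theta^j$ of $(\Phi^jg)(\omega)$ in $L^2$, and it does not involve the root spin of $\omega'$. So $g(\omega)$ is determined by the other coordinates of $\omega'$, and $\Gamma(\nu,g)\le0$.

Thus for each $\delta>0$ there is $t'$ with $\Gamma(\nu,g_{t'})<\delta$. For fixed $t'$ this is an open condition on $\nu$. By compactness of $\mathcal L$, we can always take $t'\le t_*(\delta)$.

Now let $t\ge t_*$ and $\nu'=\nu^{g_{t'}}$. By (4), Pinsker's inequality and induction on the depth, the law of $Y_n$ under $\nu'$ is within $nk^n\sqrt\delta$ of $\nu'^{[n]}$ in total variation. By multilinearity,
$$g_{t+j}(\omega)=\mathbb E[g_{t-t'+j}(\omega')\mid\omega],\qquad m:=\mathbb E_\nu g_t=\mathbb E_{\nu'}g_{t-t'} .$$
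Under $\nu'^{[1]}$, the function $g_{t-t'+1}$ has mean $f(m)$. Under $\nu'^{[n]}$, the function $g_{t-t'+n}$ is within $\theta^n$ of $\Phi^nm$ in $L^2$, by (2). For small $\delta$, Jensen's inequality therefore gives the tree versions of (3), with strict inequalities, for every $\nu\in\mathcal L$. The quantities in (3) are continuous functions of $\nu_x$, so (3) holds on $E_N$ for large $N$. ∎

We now come to the law of the whole state. A *schedule* $\kappa$ of length $n\ge0$ consists of an initial profile $q$ and rules $\kappa_i^t$ on $\{-1,1\}^k$, for $0\le t<n$, all with values in $[-(1-p),1-p]$. It defines the following process.

Start from $\mu_q$. At step $t<n$, draw the spins $S_i(t+1)$ independently with means $\kappa_i^t(S_{\partial i}(t))$. Then perform $T$ steps with the true rules $\theta\alpha_i$.

Let $Z_\kappa(z)$ be the probability of ending in $z$. The *terminal profile* of $\kappa$ is obtained by applying $q_i\mapsto\kappa_i^t(q_{\partial i})$ for $t=0,\dots,n-1$. All single-site transition probabilities are at least $p/2$. Hence schedules of equal length satisfy
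$$|\log Z_\kappa(z)-\log Z_{\kappa'}(z)|\le\frac1p\Big(\sum_i|q_i-q_i'|+\sum_{i,t}\|\kappa_i^t-\kappa_i'^{\,t}\|_\infty\Big).\tag{5}$$

For $1\le\ell\le T$, put $M_\ell(z)=\max_xP^\ell(x,z)$, viewed as a row vector. Define the *deficit* $D_\kappa$ by
$$M^*=\sum_{t=0}^TM_\ell P^t,\qquad D_\kappa(z)=\log\frac{M^*(z)}{Z_\kappa(z)}\ge0.\tag{6}$$
A small deficit means that $\kappa$ is nearly the best possible way of reaching $z$. The next lemma shows that this property depends only on the terminal profile. It is essential that $\delta$ does not depend on $\ell$.

**Lemma 3.** *For all $n$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For every $\ell$ and every sufficiently large fixed $T$, whp, any two schedules $\kappa,\kappa'$ of length at most $n$ with the same terminal profile satisfy, for all $z$,*
$$D_\kappa(z)\le\delta N\quad\Longrightarrow\quad D_{\kappa'}(z)\le\varepsilon N .$$

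*Proof.* A *move* fixes $j\le k$ and replaces the $j$th argument of every rule $\kappa_i^0$ by the number $q_{i_j}$. After $k$ moves the rules $\kappa_i^0$ are constant. Then $S(1)$ has a product law, and the first step can be dropped. In at most $nk$ moves each, $\kappa$ and $\kappa'$ are reduced to the same schedule of length zero. It is therefore enough to treat one move, in both directions, on schedules of a given length $n\ge1$.

Interpolate the rules $\kappa_i^0$ linearly during the move, and let $D(s)$, $0\le s\le1$, be the deficit. Fix $d$ and put $K=(d+2)/p$. We show that for large $T$, whp, all schedules and all $z$ satisfy
$$V:=D(1)-e^KD(0)\le4p^{-1}e^K\tau_dN.\tag{7}$$
The same proof applies with $0$ and $1$ exchanged. This suffices, because $e^K\tau_d\to0$ as $d\to\infty$.

*Step 1: randomizing the worst case.* Restrict the values of the schedules to a finite grid. By (5), rounding changes $V$ by an arbitrarily small multiple of $N$ if the grid is fine enough. There remain $e^{O(N)}$ pairs $(\kappa,z)$. Given the network, choose a pair with probability proportional to $e^{\zeta V}$, where $\zeta$ is a large constant. Then
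$$\mathbb E\max V\le\mathbb EV+O(N/\zeta).$$

Changing the function or an input of one site changes each $V$ by at most a constant, independent of $N$. This has two consequences. First, $\max V$ is within $o(N)$ of its mean whp, by McDiarmid's inequality. Secondly, in the joint law of the network and the pair,
$$\Pr(i_j=u\mid\kappa,\ z,\ \text{the rest of the network})\le C/N.\tag{8}$$
Here and below, $C$ may depend on $n,d,T,\zeta$.

Since $V=\int_0^1e^{K(1-s)}(D'-KD)\,ds$, it remains to prove, uniformly in $s$, that
$$\mathbb E\,(|D'(s)|-KD(s))_+\le3p^{-1}\tau_dN+o(N).\tag{9}$$

*Step 2: the derivative.* Every update can be performed in two stages. With probability $p$, whatever its inputs, site $i$ is *marked* at step $t$ and outputs a fair coin. Otherwise it uses the residual transition probabilities. Let $\eta_i(t)$ indicate a mark. Given all spins, the marks are independent, with probabilities
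$$\frac{p}{1+S_i(t+1)\,\kappa_i^t(S_{\partial i}(t))}\ge\frac p2,\tag{10}$$
where $\kappa_i^t$ is the rule in force.

Let $Q$ be the law of the spins and marks, conditioned on ending in $z$. For a site $i$ write $u=i_j$, and put
$$A=\eta_i(0)\,S_i(1)\,\partial_j\kappa_i^0,\qquad\chi=S_u(0)-q_u .$$
Here $\partial_j\kappa_i^0$ is the derivative of the original rule in its $j$th argument, evaluated at the other inputs at time $0$. Thus $|A|\le1$ and $|\chi|\le2$. The $s$-derivative of the interpolated rule is $-\chi\,\partial_j\kappa_i^0$. Using (10),
$$D'(s)=p^{-1}\sum_i\mathbb E_Q[A\chi].\tag{11}$$

Divide the true steps into $J=\lfloor T/\ell\rfloor$ blocks. Block $b$ consists of the steps $t_b,\dots,t_b+\ell-1$, where $t_b=n+(b-1)\ell$.

We also use pinning [16,17]. Independently of everything else, choose a number uniformly from $\{0,\dots,L-1\}$, and then that many independent uniform sites. Let $\Pi$ be their spin trajectories. The chosen sites are held fixed in Steps 3 and 4.

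*Step 3: the deficit bounds local information.* Fix a block $b$. Let $\sigma_i$ consist of the spins of $i$ up to time $t_b$ and its marks before step $t_b$. Without conditioning on $z$, the law of $\sigma$ is $R(\sigma)=\prod_iR_i(\sigma_i\mid\sigma_{\partial i})$, where $R_i$ is the law of a site driven by prescribed inputs.

Let $y=S(t_b+\ell)$, and let $R(y)$ be its unconditioned law. By the Markov property,
$$\frac{Q(\sigma\mid y)}{R(\sigma)}\le\frac{M_\ell(y)}{R(y)},\qquad Q(y)=\frac{R(y)\,P^{\,n+T-t_b-\ell}(y,z)}{Z(z)} ,$$
where $Z$ belongs to the interpolated schedule. Jensen's inequality and (6) give $\mathbb E_Q\mathrm{KL}(Q(\sigma\mid y)\|R)\le D$.

Let $\mathcal F_b$ consist of $\Pi$ and all spins and marks from time $t_b+\ell$ on. Conditioning on $\mathcal F_b$ instead of $y$ adds at most $H(\Pi)=O(1)$ to this bound. Define
$$e_i^b=\mathbb E_Q\,\mathrm{KL}\big(Q(\sigma_i\mid\sigma_{\partial i},\mathcal F_b)\,\big\|\,R_i(\sigma_i\mid\sigma_{\partial i})\big).$$
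Both $\sum_ie_i^b$ and $\mathbb E_Q\mathrm{KL}(Q(\sigma\mid\mathcal F_b)\|R)$ equal $-\mathbb E_Q\log R(\sigma)$ minus an entropy term. Lemma 1(ii), applied to each law $Q(\sigma\mid\mathcal F_b)$, compares these terms. Hence, whp and uniformly,
$$\sum_ie_i^b\le D+o(N).\tag{12}$$

Now fix $i$. For $t\ge1$, let $\tilde S(t)=S_u(t)$ if $\eta_i(t)=0$, and $\tilde S(t)=*$ otherwise. For $t\ge n$, let $\xi(t)=S_i(t+1)\alpha_i(S_{\partial i}(t))$ be the noise at $i$. For $1\le b\le J+1$, let $\mathcal G_b$ consist of

- $\Pi$ and $\eta_i(0)$;
- the pairs $(S_u(t),\xi(t))$ in the blocks before $b$;
- the values $\tilde S(t)$ at all other steps $t\ge1$.

Let $\mathcal H_b$ be $\mathcal G_b$ with the values $\tilde S(t)$ in block $b$ omitted. With norms taken in $L^2(Q)$, we claim that
$$\|\mathbb E_Q[A\mid\mathcal H_b]\|^2\le2e_i^b,\qquad\|\mathbb E_Q[\chi\mid\mathcal H_b]\|^2\le2(e_u^b+e_i^b).\tag{13}$$

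Let $W$ consist of the marks and noise variables of $i$ before step $t_b$, and let $S_u^+=(S_u(1),\dots,S_u(t_b))$. Then $\mathcal H_b$ is determined by $(\mathcal F_b,S_u^+,W)$. Under $R_i$, the law of $W$ does not depend on the inputs, and $A$ has mean zero given $W$. The chain rule and Pinsker's inequality give the first bound. The chain rule also gives $I_Q(W;\sigma_u\mid\mathcal F_b)\le e_i^b$.

Under $R_u$, the spin $S_u(0)$ has mean $q_u$ and is independent of $S_u^+$. So its law under $Q$, given $(\mathcal F_b,S_u^+)$, has expected relative entropy at most $e_u^b$ with respect to a spin of mean $q_u$. Conditioning also on $W$ adds at most $I_Q(W;\sigma_u\mid\mathcal F_b)$. Pinsker's inequality gives the second bound.

*Step 4: most blocks can be omitted.* Put
$$a_b=\|\mathbb E_Q[A\mid\mathcal G_b]\|^2,\qquad a_b^-=\|\mathbb E_Q[A\mid\mathcal H_b]\|^2 .$$
By (10), the values $\tilde S(t)$ in block $b$ are generated from the pairs $(S_u(t),\xi(t))$ in that block using independent randomness. Whatever these pairs are, all the values equal $*$ with probability at least $\gamma=(p/2)^\ell$.

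Thus $\mathcal G_b$ can be simulated by an observer who, according to an independent coin, receives $\mathcal H_b$ with probability $\gamma$ and $\mathcal G_{b+1}$ otherwise. Hence $a_b\le\gamma a_b^-+(1-\gamma)a_{b+1}$, or equivalently
$$\gamma(a_b-a_b^-)\le(1-\gamma)(a_{b+1}-a_b).$$
Summing over the blocks gives
$$\sum_{b\le J}\|\mathbb E_Q[A\mid\mathcal G_b]-\mathbb E_Q[A\mid\mathcal H_b]\|^2\le1/\gamma.\tag{14}$$

*Step 5: the two ends of a connection are almost conditionally independent.* Put $C_b=\mathbb E_Q\mathrm{Cov}_Q(A,\chi\mid\mathcal G_b)$. We claim that, averaging over the network, the pair $(\kappa,z)$ and the pinned sites,
$$\mathbb E|C_b|\le C/\sqrt L .\tag{15}$$
Only the event $\eta_i(0)=1$ contributes to $C_b$.

Define a cavity process in which $i$ is always marked at step $0$, and at each later step reads a fresh fair coin $c(t)$ as its $j$th input. Let $Q^0$ be its law conditioned on ending in $z$. This law does not depend on which site $u$ is. Let $\mathcal E$ be the event that $c(t)=S_u(t)$ at every step $t\ge1$. Comparing the weights of paths gives
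$$Q(\,\cdot\mid\eta_i(0)=1)=Q^0(\,\cdot\mid\mathcal E),\qquad Q^0(\mathcal E)\ge(p/2)^{n+T}.\tag{16}$$
The inequality holds because, given all spins, the coins are independent and take each value with probability at least $p/2$.

Let $O$ consist of the coins, the marks of $i$, and the trajectories of $i$ and its other inputs. If $u$ were uniform, its trajectory $S_u$ would be distributed as one more pin. The chain rule would then give
$$\mathbb E\,I_{Q^0}(O;S_u\mid\Pi)\le\mathbb E\,H(O)/L .$$
By (8), the same holds for the actual $u$, up to a constant factor. Let $\tilde Q$ be the law of $(O,S_u,\Pi)$ that has the same marginals on $(O,\Pi)$ and $(S_u,\Pi)$ as $Q^0$, and makes $O$ and $S_u$ independent given $\Pi$. By Pinsker's inequality, its expected total variation distance from $Q^0$ is at most $C/\sqrt L$.

Under $\tilde Q$ restricted to $\mathcal E$, the variables $A$ and $\chi$ are exactly independent given $\mathcal G_b$. To check this, fix a value of $\mathcal G_b$, computing $\xi$ from the coins. At a step where $S_u(t)$ is revealed, the condition $c(t)=S_u(t)$ splits into a condition on $O$ and a condition on $S_u$. Every other step $t\ge1$ is marked. Its coin is fair, is independent of everything else, and enters neither $A$ nor $\mathcal G_b$. Summing over that coin contributes the constant factor $1/2$. What remains is a product of a weight on $O$ and a weight on $S_u$. Since $A$ depends only on $O$, and $\chi$ only on $S_u$, they are independent.

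Finally, $C_b$ is the sum of
$$Q(A\chi;G)-Q(A;G)\,Q(\chi;G)/Q(G)$$
over the atoms $G$ of $\mathcal G_b$, where $Q(A;G)=\mathbb E_Q[A\mathbf 1_G]$. As $A$ and $\chi$ are bounded, this is a homogeneous function of the measure which is Lipschitz in total variation. It vanishes for $\tilde Q$ restricted to $\mathcal E$. Together with (16), this proves (15).

*Step 6: conclusion.* For each $b$,
$$\mathbb E_Q[A\chi]=C_b+\mathbb E_Q\big[(\mathbb E_Q[A|\mathcal G_b]-\mathbb E_Q[A|\mathcal H_b])\chi\big]+\mathbb E_Q\big[\mathbb E_Q[A|\mathcal H_b]\,\mathbb E_Q[\chi|\mathcal H_b]\big].$$
Averaging over $b$ and using (13) and (14), we obtain
$$|\mathbb E_Q[A\chi]|\le\frac1J\sum_b\big(|C_b|+2e_i^b+e_u^b\big)+\frac2{\sqrt{\gamma J}} .$$

Insert this in (11) for the sites with $d_u\le d$. By (12), their terms $e_i^b$ and $e_u^b$ contribute at most $KD+o(N)$. For the other sites use $|A\chi|\le2$. By (G2), they contribute at most $2p^{-1}\tau_dN+o(N)$. Networks on which (12) or (G2) fails contribute $o(N)$ in expectation, since always $|D'|\le2N/p$.

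Choose $T$ so that $2/\sqrt{\gamma J}\le\tau_d/2$. Then choose the grid and $\zeta$, and finally $L$ so that (15) is at most $\tau_d/2$. This proves (9), and hence the lemma. ∎

*Proof of Theorem 1(a).* The quantity $\Lambda_\ell=\log\sum_zM_\ell(z)$ is non-increasing in $\ell$ and lies in $[0,N\log2]$. Choose $n$ with $3\theta^n/p<\varepsilon$, and take $t$ from Lemma 2. Take $\delta$ from Lemma 3, for length $t+n$ and accuracy $\varepsilon$.

Starting from $\ell=1$, repeatedly pass from $\ell$ to $\ell'=t+n+T$, where $T\ge\ell$ is large enough for Lemma 3. Whp that lemma applies in each of the first $\lceil2/\delta\rceil$ rounds. In one of these rounds $\Lambda_\ell-\Lambda_{\ell'}\le\delta N/2$, and we fix that round. Since $\sum_zM^*(z)=(T+1)e^{\Lambda_\ell}$, the states $z$ with $M_{\ell'}(z)<e^{-\delta N}M^*(z)$ carry at most half of $\sum_zM_{\ell'}(z)$.

For any other $z$, let $x$ maximize $P^{\ell'}(x,z)$. The schedule with initial profile $\Phi x$ and $t+n-1$ true steps has $Z(z)=M_{\ell'}(z)$, so its deficit is at most $\delta N$. By Lemma 3, the schedule of length zero with profile $\Phi^{t+n}x$ has deficit at most $\varepsilon N$. By Lemma 2, this profile is within $3\theta^n$ of $\Phi^nm$ for some $m$ in a fixed finite grid. So (5) gives
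$$M_{\ell'}(z)\le M^*(z)\le e^{2\varepsilon N}\sum_{m\in\text{grid}}(\mu_{\Phi^nm}P^T)(z).$$
Summing over these $z$ yields $\Lambda_{\ell'}\le2\varepsilon N+O(1)$. By monotonicity, this also holds at the deterministic time that ends the last round. As $\varepsilon$ is arbitrary, (a) follows. ∎

Suppose that a schedule ends with a true step and has terminal profile $q'$. We can change that profile to any $q\in[-\theta,\theta]^N$. Where $|q_i-q_i'|\le p$, add $q_i-q_i'$ to the last rule. Elsewhere, replace the last rule by the constant $q_i$. By (5), this adjustment changes every $\log Z(z)$ by at most
$$2p^{-2}N\|q-q'\|.\tag{17}$$

**Lemma 4.** *For all $n$ and $\varepsilon>0$ there is $T$ with the following property. Whp, any two schedules of length at most $n$ that end with a true step, with terminal profiles $q$ and $q'$, satisfy*
$$\mathrm{KL}(Z_\kappa\|Z_{\kappa'})\le\big(\varepsilon+2p^{-2}\|q-q'\|\big)N .$$

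*Proof.* By (17), it suffices to treat arbitrary schedules with $q=q'$. Take $\delta$ from Lemma 3 for accuracy $\varepsilon/2$. By Theorem 1(a), choose $\ell$ such that $\Lambda_\ell\le\delta N/2$ whp, and then choose $T$ as in Lemma 3.

The states with $D_\kappa(z)>\delta N$ have total $Z_\kappa$-probability at most $(T+1)e^{-\delta N/2}$. Their contribution is negligible, since $Z_{\kappa'}\ge p^N$. All other states satisfy
$$Z_{\kappa'}(z)\ge e^{-\varepsilon N/2}M^*(z)\ge e^{-\varepsilon N/2}Z_\kappa(z).\qquad∎$$

*Proof of Theorem 1(b).* Take $n$ large, $t_0$ from Lemma 2, and $m=\overline{\Phi^{t_0}x}$. Compare the schedule of $t_0+n-1$ true steps from $\Phi x$ with that of $n$ true steps from $m$. Their terminal profiles differ by at most $2\theta^n$, so Lemma 4 gives both bounds. By (G1), $m=\mathbb E_xm(t_0)+o(1)$ uniformly in $x$, and (5) absorbs the difference. ∎

*Proof of Theorem 2(a).* Let $U,U'$ be disjoint traps for a common iterate $f^n$. Choose $\varepsilon$ so that any sequence with $|m_{t+1}-f(m_t)|\le\varepsilon$ which starts in either trap is in the same trap $n$ steps later.

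Take $t_0$ to be a large multiple of $n$. By Lemma 2, (G1) and (G3), from every initial state the inequality $|m(t_0+1)-f(m(t_0))|\le\varepsilon$ fails with probability at most $4e^{-cN}$. By the Markov property, the same bound holds at every later step.

Start from $\mu_a$ with $a\in U$. By (G1) and (G3), $m(t_0)$ converges in probability to $f^{t_0}(a)$, an interior point of $U$. With probability $1-o(1)$, the magnetization then lies in $U$ at all multiples of $n$ between $t_0$ and $e^{cN/2}$. The same holds for $U'$, so the chain has not mixed at these times. ∎

*Proof of Theorem 2(b).* A *perturbed orbit* is a sequence $m_{t+1}=f(m_t)+\delta_t$, and its cost is $\sum_t|\delta_t|$. We first show that for every $\delta\in(0,p)$ there is $t_1$ such that any two points $a,a'$ have perturbed orbits, each of cost less than $\delta$, that meet at time $t_1$. Meeting is an open condition on $(a,a')$, and orbits that have met can stay together. By compactness, it is enough to treat each pair separately.

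Every orbit of $f$ accumulates at a recurrent point. For a continuous map of a compact interval, every recurrent point is a limit of periodic points [18]. At arbitrarily small cost, we may therefore assume that $a$ and $a'$ are both fixed by some iterate $f^r$.

Let $U_a(\delta)$ be the set of points reachable from $a$ at cost less than $\delta$, at times that are positive multiples of $r$. Since the orbit can wait at $a$, this is an increasing union of open intervals. It is mapped into itself by $f^r$, and its closure lies in $U_a(\delta')$ whenever $\delta<\delta'<p$. Its endpoints are thus different for different $\delta$.

The polynomial $f$ has only countably many periodic points, because $|f|\le\theta$ on $[-1,1]$ prevents any iterate from being the identity. After decreasing $\delta$, no endpoint of $U_a$ or $U_{a'}$ is periodic. Then $f^{2r}$ maps the closure of each interval into that interval. Otherwise, three successive points of an $f^r$-orbit would be endpoints, and one endpoint would be periodic.

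The two closures are therefore traps, and by hypothesis they intersect. Applying $f^{2r}$ shows that $U_a\cap U_{a'}\ne\emptyset$. Since both unions are increasing, a common point is reached at a common time, as required.

Now take $n$ large, $\delta$ small, and $t$ from Lemma 2. For each of two states $x,x'$, build a schedule in three parts, described here for $x$.

1. Start from $\Phi x$ and make $t+n-1$ true steps. Adjust the last one so that the profile becomes exactly $\Phi^nm$, where $m=\overline{\Phi^tx}$.
2. Make $t_1$ steps with the rules $\theta\alpha_i$ shifted by the perturbations that steer $f^n(m)$ to the meeting point $m_*$.
3. Make $n$ true steps.

Put $T'=t+2n+t_1+T$. By (5) and (17), the schedule's $\log Z(z)$ differs from $\log P^{T'}(x,z)$ by at most $(4p^{-2}\theta^n+\delta/p)N$.

After the second part, the profile at a site depends only on the functions in its ancestry. When these are independent, its mean is $m_*$. By (2) and (G1), both terminal profiles are within $\theta^n+o(1)$ of $\Phi^nm_*$, uniformly in $x,x'$.

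Apply Lemma 4 and the Bretagnolle–Huber inequality $\sum_z\min(Z,Z')\ge\frac12e^{-\mathrm{KL}(Z\|Z')}$. For suitable $n,\delta,T$, we obtain whp
$$\sum_z\min\big(P^{T'}(x,z),P^{T'}(x',z)\big)\ge e^{-\varepsilon N/2}\qquad\text{for all }x,x'.$$
Any two copies of the chain can thus be coupled within $T'$ steps with at least this probability. Repeating the attempt gives $t_{\rm mix}\le T'\lceil2e^{\varepsilon N/2}\rceil\le e^{\varepsilon N}$. ∎

*Proof of Theorem 2(c).* Take $n$ large, and choose $\delta$ so that $|a-a'|\le\delta$ implies $\|\Phi^na-\Phi^na'\|\le\theta^n$. By compactness there is $t_1$ such that any two orbits of $f$ come within $\delta/2$ of each other by time $t_1$.

Apply Lemma 2, with sufficiently high accuracy, at the times $t_*,\dots,t_*+t_1$. For any $x,x'$, one of these times $t$ then satisfies $\|\Phi^{t+n}x-\Phi^{t+n}x'\|\le5\theta^n$. Lemma 4 and the monotonicity of relative entropy give a single $T$ with
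$$\mathrm{KL}(P^T(x,\cdot)\|P^T(x',\cdot))\le\varepsilon N\qquad\text{for all }x,x'.$$
Average over $x'\sim\pi$ and use convexity. ∎

The criterion is easily applied. In Kauffman's ensemble the entries of the truth tables are independent and identically distributed, with any bias, so $f$ is constant. Theorem 2(b,c) then holds for every $k$ and every $p\in(0,\frac12)$. The same is true of any ensemble invariant under $\alpha\mapsto-\alpha$. These networks have no phase with exponentially slow relaxation, glassy or otherwise, however chaotic their noiseless dynamics is.

For majority functions with $k$ odd, $f$ is odd, increasing, and concave on $[0,1]$. Mixing is exponentially slow exactly when
$$\tanh\beta>b(k)=2^{k-1}\Big/\Big[k\binom{k-1}{(k-1)/2}\Big],$$
which is the value found in [5,7]. For two-input NAND functions, $f$ is a decreasing quadratic map. Its fixed point is unstable, and it has two disjoint traps, exactly when $p<(3-\sqrt7)/4$. This is the threshold for NAND formulas [19]. In both cases the formula threshold is the exact boundary of the exponentially slow phase of the recurrent network.

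Several questions remain. Lemma 2 relies on compactness, so the times $T$ are not explicit. We expect $t_{\rm mix}$ to be of order $\log N$ when $f$ has a globally attracting, linearly stable fixed point, but have proved only the bound $e^{o(N)}$. Models in which every site also reads its own previous state [5,6] are not covered, since their ancestries are not trees. It would be interesting to know whether such self-coupling allows a noisy random network to retain more than its macroscopic order parameters.
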